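# More Confounders than Proxy Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy control methods identify a causal effect when each of two groups of proxies is at least as large as the set of unobserved confounders. We study the linear model of Deaner (2021), with a scalar treatment, when the number of confounders $d_W$ is at least the total number of proxies $d_V+d_Z$. We assume that the loadings of the proxies are independent draws from two unknown populations, unrelated to how the confounders act on the treatment and outcome. We also assume that the confounders are proxied with strengths that differ by a factor of at most $K$. Under moment and homoskedasticity conditions we determine what can be learned from $n$ observations. If $K=1$, uniformly consistent estimation is possible if and only if $d_W=o(d_Vd_Z)$ and $d_W^4=o(n^3d_Vd_Z)$. The number of confounders can then be estimated as well. If $K>1$, the best attainable error is asymptotically a step function of the dimensions, and we find the location and exact height of every step. The error vanishes if, for example, $n\ge d_W$ and $d_W$ is any fixed multiple of the size of each group. Our estimators have closed forms, and our lower bounds apply to all estimators.

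## 1 Introduction and Related Literature

A researcher who cannot observe the confounders $W_i$ of a treatment $X_i$ and an outcome $Y_i$ may still observe variables that depend on them. The proxy control approach uses two groups of such variables, negative control outcomes $V_i$ and negative control treatments $Z_i$. It goes back to Griliches (1977), and Miao, Geng and Tchetgen Tchetgen (2018) give a nonparametric version.

Deaner (2021) lets the numbers of proxies and confounders grow in a linear model. His rank conditions require $d_W\le\min\{d_V,d_Z\}$, and he identifies $d_W$ as the rank of a matrix of regression coefficients. His simulations have a further feature that his theory does not use: the loadings of each proxy are drawn independently at random. We take that feature as an assumption and ask the following question. *If proxies are sampled at random, how many confounders can they control for?*

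The answer can be far more than $\min\{d_V,d_Z\}$. Take one proxy from each group and multiply three covariances: outcome with the first proxy, first proxy with the second, and second proxy with treatment. If all confounders are equally well proxied, the mean of this product over the draw of the two proxies is proportional to the omitted variable bias. There are $d_Vd_Z$ pairs to average over. With $n\ge d_W$, it is this product that $d_W$ must not reach.

If the strengths of the confounders are unequal and unknown, the average gives too much weight to the stronger ones. Longer chains of proxies correct the weights, but each extension adds noise. Suppose the strengths differ by a factor of at most $K$, and that the longest usable chain contains $L\ge1$ proxies from each group. We show that the smallest attainable worst-case error converges to

$$\frac{(K-1)^L}{K(K+1)^{L-1}}$$

times the worst-case bias of least squares. We give $L$ explicitly in terms of $n$, $d_V$, $d_Z$ and $d_W$. The result holds between the points at which $L$ changes, under Assumptions 1–4 below.

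Several papers consider proxies that are too few. Cobzaru et al. (2022) derive the bias of the usual proximal estimator in linear models. Vlassis et al. (2020) exhibit discrete models in which the proximal formula remains valid. Tramontano et al. (2025) use higher cumulants of independent non-Gaussian shocks, whereas we use only covariances. Random coefficients are used to learn about confounding by Altonji, Elder and Taber (2005), Kolesár et al. (2015), and Janzing and Schölkopf (2018). We leave the association of $Z_i$ with the treatment, and of $V_i$ with the outcome, unrestricted. So we cannot compare how a single proxy relates to both.

The closest work in technique is Kong and Valiant (2018). They estimate the explained variance in a regression with fewer observations than regressors, by combining unbiased chain statistics with polynomial approximation. We borrow this strategy, with proxies in the role of observations and confounders in the role of regressors. Their bounds match up to constants in the exponent of the sample size, while we obtain the exact limiting error. In our problem the loadings are also unobserved, and only their inner products across the two groups can be estimated.

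Our estimate of $d_W$ uses cycle statistics, as in Bubeck et al. (2016) and Kong and Valiant (2017). Brennan, Bresler and Huang (2021) find a related quadratic threshold for distinguishing an off-diagonal block of a Wishart matrix from Gaussian noise. The polynomial we use is due to Privalov (2007) and Sünderhauf et al. (2025). Our lower bounds apply the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020).

To summarize, we give closed-form estimators that need no order condition, and we construct designs which show that their limiting error cannot be improved. Proofs are in the appendix.

## 2 Model and Identification

We use the model of Deaner (2021) with a scalar treatment, mean-zero variables and no additional controls:

$$Y_i=X_i\beta_0+A_0W_i+\varepsilon_i,\qquad V_i=B_0W_i+\upsilon_i.\tag{1}$$

The data arise in two stages. The first stage selects the proxies, and so determines the distribution of one observation. The second draws $n$ independent observations from that distribution. We call the joint law a *design*. We write $E_*$ for expectation given the first stage and $E$ for expectation over both.

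A bar denotes the residual from population regression on $X_i$, given the first stage. Let $G_0$ be the vector of coefficients from the regression of $W_i$ on $X_i$, and let $C_0=E_*[\bar Z_iW_i']$. The rows of $B_0$ and $C_0$ are the *loadings* of the proxies.

**Assumption 1 (Model).** (1) holds, and given the first stage, $\varepsilon_i$ and $\upsilon_i$ are uncorrelated with $W_i$, $X_i$ and $Z_i$. We normalize $E_*[X_i^2]=1$ and $E_*[\bar W_i\bar W_i']=I$.

**Assumption 2 (Randomly sampled proxies).** i. $\beta_0$, $A_0$ and $G_0$ are non-random. ii. The rows of $B_0$ and $C_0$ are mutually independent and identically distributed within each matrix, with second moment matrices $\Sigma_B$ and $\Sigma_C$.

**Assumption 3 (Comparable confounders).** i. The singular values of $\Lambda=d_W\Sigma_C^{1/2}\Sigma_B^{1/2}$ lie in $[1,K]$. ii. $d_WA_0\Sigma_CA_0'\le1$ and $d_WG_0'\Sigma_BG_0\le1$.

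The factor $d_W$ in Assumption 3 corresponds to loadings of order $d_W^{-1/2}$, which keeps the variance of a proxy bounded. The matrices $\Sigma_B$ and $\Sigma_C$ are unknown. Assumption 3.ii sets the units, so that the largest possible bias of least squares is $1$.

Assumption 1 gives four observable quantities:

$$\begin{aligned}M&=E_*[\bar Z_i\bar V_i']=C_0B_0', & a&=E_*[\bar Z_i\bar Y_i]=C_0A_0',\\ b&=E_*[V_iX_i]=B_0G_0, & \beta_{OLS}&=E_*[Y_iX_i]=\beta_0+A_0G_0.\end{aligned}$$

If $B_0$ and $C_0$ have full column rank, the bias $A_0G_0$ equals $b'M^+a$. This identity generally fails when there are more confounders than proxies. We use the *chain moments* instead:

$$\pi_\ell=E\big[a_1M_{11}M_{21}M_{22}M_{32}\cdots M_{\ell\ell}\,b_\ell\big].$$

Here subscripts index entries, so the chain passes through $\ell$ distinct proxies from each group.

Let $K_\pm=(K\pm1)/2$. Define $\Delta_0(K)=1$ and, for $L\ge1$,

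$$\Delta_L(K)=\frac{(K-1)^L}{K(K+1)^{L-1}}=\frac{2K_-^L}{KK_+^{L-1}}.$$

We usually omit the argument $K$. Let $T_L$ be the Chebyshev polynomial of degree $L$. For $K>1$ and $L\ge1$ define coefficients $c_1,\dots,c_L$ by

$$f_L(s)=\sum_{\ell=1}^Lc_\ell s^{2\ell-1}=\frac{1-(-1)^L\Delta_L\,[K_+T_L(z)+K_-T_{L-1}(z)]}{s},\qquad z=\frac{2s^2-K^2-1}{K^2-1}.\tag{2}$$

We set $f_0=0$. If $K=1$ and $L\ge1$ we set $f_L(s)=s$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $d_V,d_Z\ge L$. Then, for any $d_W$,*

$$\Big|\beta_0-\beta_{OLS}+\sum_{\ell=1}^Lc_\ell\,d_W^{2\ell}\,\pi_\ell\Big|\le\Delta_L.$$

Thus one chain moment gives the bias exactly when $K=1$. When $K>1$ the error falls geometrically in the number of moments.

### 2.1 Discussion

Theorem 1 concerns the populations from which the proxies are drawn. For fixed, arbitrary loadings, $\beta_0$ is generally not identified. All our probabilities therefore include the draw of the proxies.

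The assumptions allow dependence among the components of $(\upsilon_i,\varepsilon_i)$, dependence among the errors in $Z_i$, and an effect of $X_i$ on $Z_i$. These nuisance parameters may depend on the realized loadings, and our lower bounds use this freedom. Restricting them could give further information about $\beta_0$.

The assumptions also exclude some cases. A direct effect $\chi_0$ of $V_i$ on $Y_i$ would give $A_0=F_0+\chi_0B_0$, which depends on the loadings. Assumption 2 is natural when $Z_i$ follows treatment, as in Deaner's simulations, but generally fails when $Z_i$ causes treatment. Assumption 3 excludes a dominant factor.

The case $K>1$ is hard to avoid. Suppose the loadings are isotropic and the confounders have identity covariance before $X_i$ is partialled out. Then $\Lambda$ has condition number $1/(1-R^2)$, where $R^2$ is the share of the variance of $X_i$ explained by $W_i$.

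## 3 Estimation

### 3.1 Estimation With Given Bounds

To estimate $\pi_\ell$ we split both the proxies and the sample. Take $\ell$ disjoint blocks of $m_Z=\lfloor d_Z/\ell\rfloor$ components of $Z_i$, and $\ell$ disjoint blocks of $m_V=\lfloor d_V/\ell\rfloor$ components of $V_i$. Divide the observations into $2\ell+1$ folds of nearly equal size.

Within a fold, regress $Z_i$, $V_i$ and $Y_i$ on $X_i$. The slope for $V_i$ is $\hat b$. The residual cross-products, divided by the fold size minus one, give $\hat M$ and $\hat a$. Let $\hat M_{[s,t]}$ be the sub-matrix for block $s$ of $Z_i$ and block $t$ of $V_i$, and similarly for $\hat a$ and $\hat b$. Define

$$\hat P_\ell=(m_Zm_V)^{-\ell}\;\hat a_{[1]}'\hat M_{[1,1]}\hat M_{[2,1]}'\hat M_{[2,2]}\cdots\hat M_{[\ell,\ell]}\hat b_{[\ell]},\tag{3}$$

where each factor is computed from a different fold.

> **Algorithm 1** (Chain estimate, given $L$, $K$ and $d_W$)
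>
> 1. Compute the slope $\hat\beta_{OLS}$ from regressing $Y_i$ on $X_i$.
> 2. Compute $\hat P_1,\dots,\hat P_L$ from (3) and $c_1,\dots,c_L$ from (2).
> 3. Return $\hat\beta_L=\hat\beta_{OLS}-\sum_{\ell=1}^Lc_\ell\,d_W^{2\ell}\hat P_\ell$.

### 3.2 Adaptive Estimation

Algorithm 1 uses $d_W$, which no longer equals the rank of $M$. To remove this input we close the chain into a cycle:

$$\hat Q_\ell=(m_Zm_V)^{-\ell}\operatorname{tr}\big(\hat M_{[1,1]}\hat M_{[2,1]}'\hat M_{[2,2]}\cdots\hat M_{[\ell,\ell]}\hat M_{[1,\ell]}'\big).$$

Again each of the $2\ell$ factors uses its own fold. For $K=1$ we propose two estimators with no tuning parameters:

$$\hat d_W=\hat Q_1^2/\hat Q_2,\qquad\tilde\beta=\hat\beta_{OLS}-\hat P_1\hat Q_1/\hat Q_2.$$

For general $K$, let $\tilde\beta_L$ be the output of Algorithm 1 with $4K^2$ in place of $K$ and $2K|\hat Q_1/\hat Q_2|^{1/2}$ in place of $d_W$. None of these three estimators changes if $V_i$ or $Z_i$ is multiplied by a non-zero constant.

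## 4 Inference and Consistency

Call a random vector $H$ *$\kappa$-regular* if $\|E[HH']\|\le\kappa$ and $\operatorname{Var}(H'RH)\le\kappa\|R\|_F^2$ for every matrix $R$. For a suitable $\kappa$, this includes centered Gaussian vectors with bounded covariance. It also includes vectors of independent, centered components with bounded fourth moments.

**Assumption 4 (Moments).** i. The rows of $B_0\Sigma_B^{-1/2}$ and $C_0\Sigma_C^{-1/2}$ are $\kappa$-regular. ii. With probability at least $1-1/d_W$ over the first stage, the following hold. $E_*[X_i^4]\le\kappa$. Given $X_i$, the vector $(\bar Z_i',\bar V_i',\bar Y_i)'$ has mean zero, has a covariance matrix that does not depend on $X_i$, and is $\kappa$-regular.

Let $\mathcal P_n(K)$ be the set of designs with given dimensions that satisfy Assumptions 1–4. The constants $K$ and $\kappa$ are fixed, and $\kappa$ exceeds a threshold that depends only on $K$. From now on we assume

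$$n\to\infty,\qquad d_W\to\infty,\qquad d_W\ge d_V+d_Z.$$

All $O_p$ statements are uniform over $\mathcal P_n(K)$. Our results depend on the dimensions through

$$\rho=\frac{d_W}{\sqrt{d_Vd_Z}}\Big(1+\frac{d_W}{n}\Big),\qquad\delta_L=\rho^L\sqrt{\frac1{d_W}+\frac1n}.$$

Here $\delta_L$ bounds the noise in the $L$th rescaled chain statistic, and $\rho\ge2$ is the cost of adding one pair of proxies to the chain.

**Theorem 2.** *Fix $L\ge0$.*

*i. If $d_V,d_Z\ge L$, then $|\hat\beta_L-\beta_0|\le\Delta_L+O_p(\delta_L)$.*

*ii. If $K=1$ and $\delta_1\to0$, then $\tilde\beta-\beta_0=O_p(\delta_1)$ and $\hat d_W/d_W=1+O_p(\delta_1^2)$.*

*iii. If $L\ge1$ and $\delta_L\to0$, then $|\tilde\beta_L-\beta_0|\le4K\Delta_L(4K^2)+O_p(\delta_L)$.*

The next theorem shows that once the next chain is too noisy, no other statistic can replace it. We call a design *Gaussian* if the loadings are Gaussian and the observations are Gaussian given the first stage. $TV$ denotes the total variation distance between the laws of the observed sample under two designs.

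**Theorem 3.** *i. Fix $L\ge0$. If $\delta_{L+1}\to\infty$, then for large $n$ there are two Gaussian designs in $\mathcal P_n(K)$, with $\beta_0=\Delta_L$ and $\beta_0=-\Delta_L$, such that $TV\to0$.*

*ii. There is a constant $c>0$ with the following property. If $\rho\to\infty$, then for large $n$ there are two Gaussian designs in $\mathcal P_n(1)$ with $\beta_0=\pm c\min\{1,\delta_1\}$ and $TV\le1/2$.*

The two designs have the same $d_W$, so these bounds apply even if $d_W$ is known.

**Corollary 1.** *i. Suppose $\delta_L\to0$ and $\delta_{L+1}\to\infty$. Then the interval $[\hat\beta_L\pm(\Delta_L+\delta_L^{1/2})]$ covers $\beta_0$ with probability tending to one, uniformly over $\mathcal P_n(K)$. Every estimator has error at least $\Delta_L$ with probability at least $1/2-o(1)$ under some design. Every interval with uniform asymptotic coverage $1-\alpha$ has length at least $2\Delta_L$ with probability at least $1-2\alpha-o(1)$ under some design.*

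*ii. If $K=1$, a uniformly consistent estimator of $\beta_0$ exists if and only if $d_W=o(d_Vd_Z)$ and $d_W^4=o(n^3d_Vd_Z)$. If these hold and $\rho\to\infty$, the optimal rate is $\delta_1$.*

*iii. If $K>1$, a uniformly consistent estimator of $\beta_0$ exists if and only if $\log\rho=o(\log\min\{n,d_W\})$.*

Table 1 evaluates part i when $d_V=d_Z=d$, $d_W=d^\gamma$ and $n\ge d_W$. The steps occur at $\gamma=2L/(2L-1)$.

**Table 1: Smallest limiting error, relative to the worst-case bias of least squares**

| Confounders | $L$ | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|---|
| $\gamma>2$ | 0 | 1 | 1 | 1 |
| $4/3<\gamma<2$ | 1 | 0 | 1/2 | 2/3 |
| $6/5<\gamma<4/3$ | 2 | 0 | 1/6 | 1/3 |
| $8/7<\gamma<6/5$ | 3 | 0 | 1/18 | 1/6 |

## 5 Conclusion

When proxies are sampled at random and the confounders have comparable strength, the order condition is not needed for consistency. With $d$ proxies in each group and $n\ge d_W$, one can control for $o(d^2)$ equally strong confounders, or $d^{1+o(1)}$ unequal ones. Between these two scales, an exactly known fraction of the worst-case bias can be removed.

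Our results are asymptotic, and the constants in the $O_p$ terms depend on $L$ and $K$. We have not studied finite-sample performance. We also leave open the risk at the steps themselves, and whether the constant $\Delta_L$ can be attained for $K>1$ without knowing $d_W$.

## Appendix: Proofs

Write $k=d_W$ and $d=\sqrt{d_Vd_Z}$. The symbol $\lesssim$ hides constants that depend only on $K$, $\kappa$ and the length of the chain. Define

$$\Phi=C_0\Sigma_C^{-1/2},\quad\Psi=B_0\Sigma_B^{-1/2},\quad x=\sqrt k\,\Sigma_C^{1/2}A_0',\quad y=\sqrt k\,\Sigma_B^{1/2}G_0.$$

The rows of $\Phi$ and $\Psi$ are independent with identity second moment matrix, and $\|x\|,\|y\|\le1$. Moreover,

$$M=\Phi\Lambda\Psi'/k,\quad a=\Phi x/\sqrt k,\quad b=\Psi y/\sqrt k,\quad A_0G_0=y'\Lambda^{-1}x.\tag{4}$$

### Proof of Theorem 1

Let $\Lambda=\sum_js_ju_jv_j'$ be a singular value decomposition and let $w_j=(x'u_j)(y'v_j)$. Then $\sum_j|w_j|\le1$. Each proxy in the chain that defines $\pi_\ell$ enters through the outer product of its own row of $\Phi$ or $\Psi$. By (4) and independence,

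$$k^{2\ell}\pi_\ell=x'(\Lambda\Lambda')^{\ell-1}\Lambda y=\sum_jw_js_j^{2\ell-1},\qquad A_0G_0=\sum_jw_j/s_j.\tag{5}$$

It remains to show that (2) defines an odd polynomial with $|f_L(s)-1/s|\le\Delta_L$ on $[1,K]$. The cases $L=0$ and $K=1$ are immediate. The other cases follow by rescaling Theorem 1 of Sünderhauf et al. (2025), and we check them directly.

At $s=0$ we have $z=(\omega+\omega^{-1})/2$ with $\omega=-K_+/K_-$, so $T_j(z)=(\omega^j+\omega^{-j})/2$. The square bracket in (2) then equals $\omega^{L-1}(K_+\omega+K_-)/2=(-1)^L/\Delta_L$. So the numerator in (2) is a polynomial of degree $L$ in $s^2$ that vanishes at zero.

For $s\in[1,K]$ write $z=\cos t$, so that $s=|K_+e^{it}+K_-|$. The bracket is the real part of $e^{i(L-1)t}(K_+e^{it}+K_-)$. Its absolute value is therefore at most $s$. ∎

### Lemmas for Theorem 2

Say that a random matrix $N$ has *level* $\sigma^2$ if $E[\operatorname{tr}(NR)^2]\le\sigma^2\|R\|_F^2$ for every non-random $R$.

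**Lemma 1.** *Let $N_1,\dots,N_p$ be independent with levels $\sigma_1^2,\dots,\sigma_p^2$, and let $S_0,\dots,S_p$ be non-random. Whenever the dimensions conform,*

$$E\big[\operatorname{tr}(N_1S_1\cdots N_pS_p)^2\big]\le\prod_{t=1}^p\sigma_t^2\|S_t\|_F^2,\qquad E\|S_0N_1S_1\cdots N_pS_p\|_F^2\le\|S_0\|_F^2\prod_{t=1}^p\sigma_t^2\|S_t\|_F^2.$$

*Proof.* The trace is the inner product of $\bigotimes_t\operatorname{vec}(N_t)$ with a vector whose entries are the products of one entry from each of $S_1,\dots,S_p$. That vector has squared norm $\prod_t\|S_t\|_F^2$. By independence, the second moment matrix of $\bigotimes_t\operatorname{vec}(N_t)$ is a Kronecker product with norm at most $\prod_t\sigma_t^2$. This proves the first bound.

For the second, let $e_i$ denote a standard basis vector. Apply the first bound with $S_pe_je_i'S_0$ in place of $S_p$, and sum over $i$ and $j$. ∎

**Lemma 2.** *Let $\mathcal F$ be the $\sigma$-field generated by the first stage and $X_1,\dots,X_n$. There is an event $\mathcal E\in\mathcal F$, with probability tending to one uniformly, on which the following holds given $\mathcal F$. The errors in $\hat M$, $\hat a$ and $\hat b$ have level $\lesssim1/n$ and are independent across folds. Also, $\hat\beta_{OLS}-\beta_{OLS}=O_p(n^{-1/2})$.*

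*Proof.* Let $\mathcal E$ be the event that the conditions in Assumption 4.ii hold and that the average of $X_i^2$ is at least $1/2$ in every fold. Its probability tends to one by Chebyshev's inequality. On $\mathcal E$ and given $\mathcal F$, the vectors $O_i=(\bar Z_i',\bar V_i',\bar Y_i)'$ are independent, centered and $\kappa$-regular, with a common covariance matrix. The claim for $\hat b$ follows from $\hat b-b=\sum X_i\bar V_i/\sum X_i^2$, and the claim for $\hat\beta_{OLS}$ follows in the same way.

In a fold of size $n'$, the residual covariance matrix is $\sum_{i,j}H_{ij}O_iO_j'/(n'-1)$. Here $H$ is an $\mathcal F$-measurable projection of rank $n'-1$, so the matrix is unbiased. The variables $O_i'RO_i$ and $O_i'(R+R')O_j$, for $i<j$, are mutually uncorrelated. Their variances are at most $\kappa\|R\|_F^2$ and $4\kappa^2\|R\|_F^2$ respectively. Since $\sum_{i,j}H_{ij}^2=n'-1$, the error has level $2\kappa^2/(n'-1)$. Sub-matrices inherit this level. ∎

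**Lemma 3.** *For fixed $\ell\ge1$ and $d_V,d_Z\ge\ell$,*

$$k^{2\ell}\hat P_\ell=k^{2\ell}\pi_\ell+O_p(\delta_\ell),\qquad k^{2\ell}\hat Q_\ell=\operatorname{tr}\big((\Lambda\Lambda')^\ell\big)+O_p(\rho^\ell).$$

*Proof.* Number the blocks $t=1,\dots,2\ell$ in the order in which the chain visits them. Let block $t$ have $m_t\le k$ proxies, and let $U_t$ contain the corresponding rows of $\Phi$ or $\Psi$. Put $\Omega_t=U_t'U_t/m_t$. Let $\Lambda_t=\Lambda$ for odd $t$ and $\Lambda_t=\Lambda'$ for even $t$. The true factor that joins block $t$ to the next block is $U_t\Lambda_tU_{t+1}'/k$, with indices read cyclically for $\hat Q_\ell$. Note that $\prod_tm_t\gtrsim d^{2\ell}$.

**Step 1: Noise from the draw of the proxies.** With true factors in place of estimates, the two rescaled statistics are

$$x'\Omega_1\Lambda_1\Omega_2\cdots\Lambda_{2\ell-1}\Omega_{2\ell}\,y\qquad\text{and}\qquad\operatorname{tr}(\Omega_1\Lambda_1\cdots\Omega_{2\ell}\Lambda_{2\ell}).$$

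By Assumption 4.i the matrices $\Omega_t-I$ are independent with levels $\kappa/m_t$. Expand each $\Omega_t$ as $I+(\Omega_t-I)$. The terms that contain only identities are the two targets.

A product of at most $2\ell$ matrices $\Lambda_t$ has operator norm $\lesssim1$ and squared Frobenius norm $\lesssim k$. By Lemma 1, a term with $\Omega_t-I$ at the positions in a non-empty set $\mathcal T$ has second moment $\lesssim\prod_{t\in\mathcal T}(k/m_t)$ for the cycle. For the chain the bound is smaller by a factor $k$. Since $k/m_t\ge1$, these bounds are $\lesssim(k/d)^{2\ell}\le\rho^{2\ell}$ and $\lesssim\delta_\ell^2$ respectively.

**Step 2: Products of true factors.** Let $S$ be a product of $g$ consecutive true factors that is not the whole chain or cycle. We claim that

$$E\|S\|_F^2\lesssim k^{-g}\prod m_t,\tag{6}$$

where the product is over the blocks that $S$ touches. An empty product is the identity on one block, or the scalar $1$ at an end of the chain. In both cases (6) holds.

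Suppose $S$ has $g\ge1$ factors, all from $M$. It has two outer blocks and $g-1$ inner blocks, and

$$S=k^{-g}\Big(\prod_{\text{inner}}m_t\Big)U_{\text{first}}\,R\,U_{\text{last}}'.$$

Here $R$ is an alternating product of the matrices $\Lambda_t$ and the inner $\Omega_t$. The expansion in Step 1 gives $E\|R\|_F^2\lesssim k\prod_{\text{inner}}(k/m_t)$. Each outer matrix is independent of the rest and multiplies the expected squared norm by its number of rows. This gives (6).

If $S$ begins with $a_{[1]}'$, it touches $g$ blocks and

$$S=k^{-g+1/2}\Big(\prod_{t<g}m_t\Big)\,x'\Omega_1\Lambda_1\cdots\Omega_{g-1}\Lambda_{g-1}U_g'.$$

The row vector that precedes $U_g'$ has expected squared norm $\lesssim\prod_{t<g}(k/m_t)$, which again gives (6). Products that end with $b_{[\ell]}$ are symmetric.

**Step 3: Sampling noise.** Let $F$ be the number of factors, which is $2\ell+1$ for the chain and $2\ell$ for the cycle. Write each estimated factor as its true value plus an error, and expand. In a term with $p\ge1$ errors, the true factors form products as in Step 2. These products touch disjoint sets of blocks, which together contain every block. They are therefore independent.

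Multiply the term by the indicator of $\mathcal E$. Apply Lemmas 1 and 2 given $\mathcal F$, and then apply (6). The second moment is $\lesssim n^{-p}k^{p-F}\prod_tm_t$. After rescaling the term by $k^{2\ell}/\prod_tm_t$, the second moment is

$$\lesssim k^{2\ell-F}(k/d)^{2\ell}(1+k/n)^F.$$

This equals $\delta_\ell^2$ for the chain and $\rho^{2\ell}$ for the cycle. Markov's inequality completes the proof. ∎

### Proof of Theorem 2

Part i follows from Theorem 1 and Lemmas 2 and 3, since $n^{-1/2}\le\delta_\ell\le\delta_L$ for $\ell\le L$.

In parts ii and iii we have $\delta_1\to0$. Since $\delta_1^2\ge k/d^2\ge1/\min\{d_V,d_Z\}$, both groups grow and Lemma 3 applies. Also $\sum_js_j^{2\ell}\ge k$ and $\rho/k\le\rho^2/k\le\delta_1^2$. Hence

$$k^{2\ell}\hat Q_\ell=\big(1+O_p(\delta_1^2)\big)\sum_js_j^{2\ell},\qquad\ell=1,2.$$

If $K=1$, both sums equal $k$ and $k^2\pi_1=A_0G_0$. This gives part ii.

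For part iii let $h=2K|\hat Q_1/\hat Q_2|^{1/2}/k$. The ratio $\sum s_j^2/\sum s_j^4$ lies in $[K^{-2},1]$, so $h\in[1,4K]$ with probability tending to one. On that event every $hs_j$ lies in $[1,4K^2]$. By (5) and Lemma 3, the correction subtracted from $\hat\beta_{OLS}$ is $\sum_jw_j\,hf_L(hs_j)+O_p(\delta_L)$, where $f_L$ is the polynomial for $4K^2$. Finally, $|hf_L(hs_j)-1/s_j|\le h\Delta_L(4K^2)$. ∎

### Lemma for Theorem 3

We use two published results.

*Gaussian matrices* (Davidson and Szarek, 2001, Theorem II.13). Consider an $m\times k$ standard Gaussian matrix with $m\le k$. Each of the events $s_{\max}>\sqrt k+\sqrt m+t$ and $s_{\min}<\sqrt k-\sqrt m-t$ has probability at most $e^{-t^2/2}$.

*Information percolation* (Abbe and Boix-Adserà, 2020, Theorem 3.6 of the arXiv version). Place independent uniform signs $\zeta_v$ on the vertices of a finite graph. For each edge $\{v,w\}$, observe $\zeta_v\zeta_w$ through an independent symmetric channel. Let $\gamma_{vw}$ be the expected square of the conditional mean of $\zeta_v\zeta_w$ given that single observation. Then for any two vertices $u$ and $u'$, $E\big[E[\zeta_u\zeta_{u'}\mid\text{all observations}]^2\big]$ is at most the probability that $u$ and $u'$ are connected when each edge is kept independently with probability $\gamma_{vw}$.

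The total variation distance between the laws of the observations given $\zeta_u\zeta_{u'}=1$ and given $\zeta_u\zeta_{u'}=-1$ equals the expected absolute value of that conditional mean. By Jensen's inequality and a union bound,

$$TV^2\le\sum_{\text{paths}}\ \prod_{\text{edges}}\gamma_{vw},\tag{7}$$

where the sum is over self-avoiding paths from $u$ to $u'$. If an edge gives the observation $O=\sqrt t\,\zeta_v\zeta_w+N(0,1)$, then $\gamma_{vw}=E\tanh^2(\sqrt t\,O)\le\min\{1,t(1+t)\}\le2t$.

**Lemma 4.** *Fix $r$ and $\ell$. Let $\Lambda_0=(\lambda_{pq})$ be an $r\times r$ matrix with singular values in $[1,K]$ and at most two non-zero entries in each row and column. Form the graph that joins row $p$ to column $q$ when $\lambda_{pq}\ne0$. Suppose that every walk from row $1$ to column $r$ has at least $2\ell-1$ edges and uses an edge with $|\lambda_{pq}|\le\tau$. Both $\Lambda_0$ and $\tau$ may depend on $n$. If $\rho\to\infty$, then for large $n$ there are two Gaussian designs in $\mathcal P_n(K)$ with $\beta_0=\pm(\Lambda_0^{-1})_{r1}$ and $TV\lesssim\tau/\delta_\ell+o(1)$.*

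*Proof.* **Step 1: The loadings.** Let $\Gamma=\operatorname{diag}(\Lambda_0,I_{k-r})$. Let $\Phi$ and $\Psi$ now be independent standard Gaussian matrices of sizes $d_Z\times k$ and $d_V\times k$. Denote their first $r$ columns by $\phi_p$ and $\psi_q$, and their remaining columns by $\tilde\Phi$ and $\tilde\Psi$. For signs $\zeta_Y$ and $\zeta_X$ set

$$C_0=\Phi/\sqrt k,\quad B_0=\Psi\Gamma'/\sqrt k,\quad A_0=\zeta_Ye_1',\quad G_0=\zeta_X(\Gamma')^{-1}e_r,\quad\beta_0=-A_0G_0.$$

Then $\Sigma_C=I/k$ and $\Sigma_B=\Gamma\Gamma'/k$, so Assumptions 2, 3 and 4.i hold. We have $\beta_0=-\zeta_Y\zeta_X(\Lambda_0^{-1})_{r1}$ and

$$a=\zeta_Y\phi_1/\sqrt k,\qquad b=\zeta_X\psi_r/\sqrt k,\qquad kM=\sum_{p,q\le r}\lambda_{pq}\phi_p\psi_q'+\tilde\Phi\tilde\Psi'.\tag{8}$$

**Step 2: Completing the design.** Let $\mathcal G$ be the event that $\|\Phi\|,\|\Psi\|\le3\sqrt k$. It has probability at least $1-2e^{-k/2}$. Put $\sigma^2=10K^2$.

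Consider any centered Gaussian law for the observables with the following properties. $X_i$ has variance one and is independent of $(Z_i,Y_i)$. The moments $a$, $b$ and $M$ are those in (8). The vectors $Z_i$ and $(\bar V_i',Y_i)'$ each have covariance at least $\sigma^2I$.

On $\mathcal G$, such a law is generated by a model that satisfies Assumption 1. To see this, take independent Gaussian $X_i$, $\bar W_i\sim N(0,I)$, $\eta_i$ and $(\upsilon_i,\varepsilon_i)$. Set $W_i=G_0X_i+\bar W_i$ and $Z_i=C_0\bar W_i+\eta_i$, and define $V_i$ and $Y_i$ by (1). The covariances required for $\eta_i$ and $(\upsilon_i,\varepsilon_i)$ are positive semi-definite, because $\|C_0\|^2\le9$ and $\|B_0\|^2+\|A_0\|^2\le\sigma^2$.

Steps 3 and 4 each specify such a law. On $\mathcal G$, its covariance matrix is bounded in terms of $K$ alone, so Assumption 4.ii holds for large $k$. Off $\mathcal G$ we give $\eta_i$ and $(\upsilon_i,\varepsilon_i)$ identity covariances. This choice affects $TV$ by $o(1)$, and we ignore it below.

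The two designs have $\zeta_X=1$ and $\zeta_Y=\pm1$. Changing the signs of $\Phi$, $\Psi$, $\zeta_Y$ and $\zeta_X$ together leaves the law of the data unchanged. We may therefore take $\zeta_Y$ and $\zeta_X$ to be independent and uniform, and compare the laws given their product.

**Step 3: The case $n\le c_0k$.** The constant $c_0\le1$ is chosen below. Let all variables $F$ and $\nu$ be independent and standard Gaussian, and set

$$\begin{aligned}Z_i&=k^{-1/2}\Big(\sum_{\lambda_{pq}\ne0}\phi_pF_i^{pq}+\phi_1F_i^Y+\tilde\Phi\tilde F_i\Big)+\sigma\nu_i^Z,&Y_i&=\zeta_YF_i^Y+\sigma\nu_i^Y,\\V_i&=k^{-1/2}\Big(\sum_{\lambda_{pq}\ne0}\lambda_{pq}\psi_qF_i^{pq}+\sqrt2\,\psi_rF_i^X+\tilde\Psi\tilde F_i\Big)+\sigma\nu_i^V,&X_i&=(\zeta_XF_i^X+\nu_i^X)/\sqrt2.\end{aligned}$$

This law has the properties in Step 2.

We now give the observer more information, which cannot decrease $TV$. Reveal $\tilde\Phi$, $\tilde\Psi$ and every $\tilde F_i$. Reveal the absolute values of the entries of $\phi_p$ and $\psi_q$, and of the scalar factors $F_i^{pq}$, $F_i^Y$ and $F_i^X$. Each component of $Z_i$ or $V_i$ contains at most $2r+1$ products of a loading and a scalar factor. Split its noise into that many independent pieces of equal variance, and reveal each product plus its own piece.

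This is an instance of (7). The vertices are $\zeta_Y$, $\zeta_X$, the signs of the entries of $\phi_p$ and $\psi_q$ (*proxy vertices*), and the signs of the scalar factors (*factor vertices*). An edge between a proxy vertex and a factor vertex has $\gamma\lesssim k^{-1}$ times the product of the two squared absolute values. An edge between $\psi_q$ and $F_i^{pq}$ carries a further factor $\lambda_{pq}^2$. For the edges at $\zeta_Y$ and $\zeta_X$ we use $\gamma\le1$.

We apply (7) given the absolute values and then average over them. Along a self-avoiding path they are independent, and each appears at most to the fourth power. So averaging costs a factor of at most $3$ per vertex.

A path from $\zeta_Y$ to $\zeta_X$ with $h$ proxy vertices has $h+1$ factor vertices and $2h$ edges between the two kinds. After consecutive repeats are deleted, the columns that it visits form a walk from row $1$ to column $r$ in the graph of $\Lambda_0$. So the path has at least $\ell$ proxy vertices from each group, and it carries a factor of at most $\tau^2$. Each of the other $h-2\ell$ proxy vertices can be chosen in $\lesssim k$ ways. For a constant $C$ that depends only on $r$ and $K$, the average of the sum in (7) is therefore at most

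$$\tau^2\sum_{h\ge2\ell}C^hn^{h+1}d^{2\ell}k^{h-2\ell}k^{-2h}=\tau^2\,\frac{n^{2\ell+1}d^{2\ell}}{k^{4\ell}}\sum_{h\ge2\ell}C^h(n/k)^{h-2\ell}.$$

Take $c_0=\min\{1,1/(2C)\}$, so that the series is bounded. Since $n\le k$, we have $\delta_\ell^2\lesssim k^{4\ell}/(n^{2\ell+1}d^{2\ell})$. The display is thus $\lesssim\tau^2/\delta_\ell^2$.

**Step 4: The case $n>c_0k$.** Now $1+k/n$ is bounded, so $\rho\to\infty$ implies $k/d\to\infty$. Let $Z_i$ and $(\bar V_i',Y_i)'$ each have covariance exactly $\sigma^2I$. The sample can then be simulated from $(a,b,M)$, and we reveal these.

Suppose $d_V\le d_Z$; otherwise exchange the roles of $\tilde\Phi$ and $\tilde\Psi$ in this paragraph. Then $d_V\le k/2$, so $\tilde\Psi\tilde\Psi'\succeq(k/25)I$ with probability tending to one. Given $\tilde\Psi$, the rows of $\tilde\Phi\tilde\Psi'$ are independent $N(0,\tilde\Psi\tilde\Psi')$. On that event, $\tilde\Phi\tilde\Psi'$ is distributed as a matrix of independent $N(0,k/25)$ entries plus an independent remainder. The remainder can be simulated from $\tilde\Psi$.

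Split the first matrix into independent pieces of equal variance, one for each of the at most $2r$ non-zero $\lambda_{pq}$. Reveal each $\lambda_{pq}\phi_p\psi_q'$ plus its own piece. Reveal also $\tilde\Psi$ and the absolute values of the entries of $\phi_p$ and $\psi_q$.

This is again an instance of (7), now with no factor vertices. The vectors $a$ and $b$ give noiseless edges at $\zeta_Y$ and $\zeta_X$. An edge between an entry of $\phi_p$ and an entry of $\psi_q$ has $\gamma\lesssim\lambda_{pq}^2/k$ times the two squared absolute values. A path from $\zeta_Y$ to $\zeta_X$ has $h\ge\ell$ proxy vertices from each group and $2h-1$ such edges, one of which has $|\lambda_{pq}|\le\tau$. Averaging as in Step 3, the sum in (7) is at most

$$\tau^2\sum_{h\ge\ell}C'^{\,h}d^{2h}k^{1-2h}\lesssim\tau^2d^{2\ell}k^{1-2\ell}\lesssim\tau^2/\delta_\ell^2$$

for a constant $C'$ and all large $n$. ∎

### Proof of Theorem 3

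**Part i.** Since $\delta_0\to0$, the hypothesis implies $\rho\to\infty$. We apply Lemma 4 with $r=\ell=L+1$, $\tau=K$ and a lower bidiagonal $\Lambda_0$. The graph of such a matrix is contained in a path with $2r-1$ edges from row $1$ to column $r$. So we need only find such a matrix with singular values in $[1,K]$ and $|(\Lambda_0^{-1})_{r1}|=\Delta_L$.

For $L=0$ take $\Lambda_0=1$. For $L=1$ take diagonal entries $\sqrt K,\sqrt K$ and subdiagonal entry $K-1$. This matrix has determinant $K$ and squared Frobenius norm $K^2+1$, so its singular values are $1$ and $K$.

For $L\ge2$ take

$$\text{diagonal }(\sqrt K,K_+,\dots,K_+,\sqrt K),\qquad\text{subdiagonal }(\sqrt2K_-,K_-,\dots,K_-,\sqrt2K_-).$$

For $v\in\mathbb R^{L+1}$ put $\tilde v_1=\sqrt2v_1$, and $\tilde v_j=v_j$ for $j\ge2$. Using $K_++K_-=K$ and $K_+-K_-=1$, a comparison of coefficients gives

$$\begin{aligned}K^2\|v\|^2-\|\Lambda_0v\|^2&=K_+K_-\sum_{j=1}^{L-1}(\tilde v_j-\tilde v_{j+1})^2+K_-\big(v_L-\sqrt{2K}\,v_{L+1}\big)^2,\\\|\Lambda_0v\|^2-\|v\|^2&=K_+K_-\sum_{j=1}^{L-1}(\tilde v_j+\tilde v_{j+1})^2+K_-\big(\sqrt K\,v_L+\sqrt2\,v_{L+1}\big)^2.\end{aligned}$$

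Both right-hand sides are non-negative, so the singular values lie in $[1,K]$.

For every $L\ge1$, $|(\Lambda_0^{-1})_{r1}|$ is the product of the subdiagonal entries divided by the product of the diagonal entries. This equals $2K_-^L/(KK_+^{L-1})=\Delta_L$.

**Part ii.** Apply Lemma 4 with $K=1$, $r=2$, $\ell=1$, $\tau=c\min\{1,\delta_1\}$ and

$$\Lambda_0=\begin{pmatrix}\sqrt{1-\tau^2}&\tau\\-\tau&\sqrt{1-\tau^2}\end{pmatrix}.$$

This matrix is orthogonal and $(\Lambda_0^{-1})_{21}=\tau$. Every walk from row $1$ to column $2$ uses an off-diagonal entry. Hence $TV\lesssim c+o(1)$, which is at most $1/2$ for small $c$ and large $n$. ∎

### Proof of Corollary 1

Suppose two designs have $\beta_0=\pm t$. An estimate cannot be at distance less than $t$ from both values. So it has error at least $t$ with probability at least $(1-TV)/2$ under one of the designs. An interval with coverage $1-\alpha-o(1)$ under both designs contains both values with probability at least $1-2\alpha-TV-o(1)$. Part i now follows from Theorems 2.i and 3.i.

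For part ii, note that $\delta_1^2=(k/d^2)(1+k/n)^3$. So the two stated conditions are equivalent to $\delta_1\to0$, and they suffice by Theorem 2.ii. If they fail, $\delta_1$ is bounded away from zero along a subsequence. On that subsequence $\rho=\delta_1/\delta_0\to\infty$, and Theorem 3.ii rules out consistency. The same two theorems give the rate.

For part iii, note that $\delta_0$ has order $\min\{n,k\}^{-1/2}$. If the stated condition holds, then $\delta_L\to0$ for every fixed $L$, and both groups of proxies grow. By Theorem 2.i, the probability that $|\hat\beta_L-\beta_0|>\Delta_L+1/L$ tends to zero uniformly for each $L\ge1$. This remains true along some sequence $L_n\to\infty$, and $\Delta_{L_n}\to0$.

If the condition fails, then along a subsequence $\rho\ge\min\{n,k\}^\epsilon$ for some $\epsilon>0$. On that subsequence $\delta_{L+1}\to\infty$ for a fixed $L$. Since $\Delta_L>0$ when $K>1$, Theorem 3.i rules out consistency. ∎
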